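\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\setlist[enumerate]{label=\textnormal{(\roman*)},leftmargin=2.2em}

\title{A Complete Class of Pointwise Envelopes for Gaussian Fields:\\
Regression Geometry, Converse Bounds, and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
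\maketitle

\begin{abstract}
We determine, up to a universal factor at every index, all functions that bound a centered Gaussian field simultaneously with high probability. The pointwise majorizing-measure bounds of Xu and of Hu and Simchi-Levi use the prior mass of balls in the canonical metric. We replace that metric by the conditional standard deviation, which gives the smaller functional
\[
\Psi_\mu(x)=\int_0^{\sigma(x)}
\sqrt{\log\frac1{\mu\{y:\Var(X_x\mid X_y)\le\varepsilon^2\}}}\,d\varepsilon .
\]
For every prior $\mu$, with probability at least $1-\delta$, the field satisfies $|X|\le2\sqrt2\,\Psi_\mu+(2+z_\delta)\sigma$ everywhere. Here $\sigma$ is the standard deviation and $z_\delta$ is the normal quantile, and the factor $2\sqrt2$ cannot be reduced.

We then prove two converses. If $X\le A$ everywhere with probability at least $1/2$, then a single prior satisfies $\Psi_\mu\le2\sqrt2\,A+2\sigma$ at all indices. Moreover, every prior satisfies this inequality up to an error $t\sigma$, outside a set of prior mass $e^{-t^2}$.

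The canonical-metric functional has no such converse. Even with the best prior it can lose a factor of order $\sqrt{\log K}$, where $K$ is the number of occupied dyadic variance scales, and this order is exact. That functional instead characterizes the envelopes valid for all Gaussian fields with dominated increments.
\end{abstract}

\tableofcontents

\section{Introduction and Main Results}

The majorizing-measure theorem has two halves. Every probability measure on the index set of a Gaussian process bounds the expected supremum \citep{fernique}, and some measure gives a bound of the right order \citep{tal87}. When an index is selected after the process has been observed, one wants a bound that varies with the index and holds at all indices on one event. Such a bound is called an envelope. For envelopes the first half of the theorem is known: every prior produces one. This paper concerns the second half, namely whether every envelope comes from a prior.

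Our starting point is Theorem~1.1 of \citet{xu}, which bounds the field at $x$ by a local Fernique--Talagrand integral and a variance term, with a logarithmic loss due to peeling. \citet{hsl} removed this loss and treated general mixed-tail increments. The revised version of \citet{xu} also derives the bound without the loss, from the lemma of \citet{grr}. Earlier pointwise forms of chaining use minorizing metrics \citep{kr}, PAC-Bayes bounds \citep{ab}, or codes \citep{cr}. The optimality statement of \citet{xu} is global: the largest value of the optimized envelope has the order of the expected supremum. It leaves open whether a much smaller envelope exists at the other indices.

We show that one may exist, whatever the prior. A canonical ball compares $X_x$ with $X_y$, whereas a bound on $|X_y|$ controls all multiples of $X_y$ at once. We therefore compare $X_x$ with its linear regression on $X_y$. The resulting functional is never larger, and it yields a complete class: every valid envelope dominates a fixed multiple of a member of the class. We also compute the exact worst-case loss of the canonical metric, and we show that no argument based only on increment bounds can avoid it.

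\subsection{Main pointwise regression theorem}

Let $\{X_x\}_{x\in T}$ be a centered Gaussian process with an anchor $x_0$, so that $X_{x_0}=0$. The set $T$ is finite except in Corollary~\ref{cor:infinite}. Write $\Delta(T)$ for the set of priors on $T$, and put
\[
d(x,y)=\|X_x-X_y\|_{L^2},\qquad
\sigma(x)=\|X_x\|_{L^2},\qquad
T_+=\{x:\sigma(x)>0\}.
\]
We assume $T_+\ne\emptyset$. A function $A:T\to[0,\infty]$ is an \emph{envelope at level $\delta$} if
\[
\Pp\{\forall x\in T:\ X_x\le A(x)\}\ge1-\delta .
\]
For $\delta=1/2$ we call it a \emph{median envelope}. Let $g$ be a standard normal variable. Define $z_\delta$ by $\Pp\{g>z_\delta\}=\delta$ if $\delta\le1/2$, and set $z_\delta=0$ otherwise. Thus $z_\delta\le\sqrt{2\log(1/\delta)}$.

The functional used in the earlier work is
\[
\Phi_\mu(x)=\int_0^{4\sigma(x)}\sqrt{\log\frac1{\mu(B_d(x,\varepsilon))}}\,d\varepsilon ,
\]
with closed balls $B_d$. \citet[Theorem~1.1]{xu} proves that, for an absolute constant $C$ and all $r_0>0$ and $0<s_0\le\max\sigma$, the function
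\begin{equation}\label{eq:xu}
C\Bigl(\max\{\Phi_\mu,r_0\}+\max\{\sigma,s_0\}\sqrt{\log(eM/\delta)}\Bigr)
\end{equation}
is an envelope at level $\delta$, where
\[
M=\bigl(1+\lceil\log_2^+(\max\Phi_\mu/r_0)\rceil\bigr)
\bigl(1+\lceil\log_2(\max\sigma/s_0)\rceil\bigr).
\]
\citet[Corollary~2.2]{hsl} improve this to
\begin{equation}\label{eq:hsl}
C\bigl(\Phi_\mu+\sigma\sqrt{\log(e/\delta)}\bigr).
\end{equation}

In place of $d$ we use the \emph{regression distance}
\begin{equation}\label{eq:r}
r(x\mid y):=\Var(X_x\mid X_y)^{1/2}
=\min_{c\in\R}\|X_x-cX_y\|_{L^2}
\le\min\{d(x,y),\sigma(x)\}.
\end{equation}
It is not symmetric, and its sublevel sets in $y$ are double cones around $X_x$. Define the regression functional and its smoothed form by
\begin{align}
\Psi_\mu(x)&:=\int_0^{\sigma(x)}
\sqrt{\log\frac1{\mu\{y:r(x\mid y)\le\varepsilon\}}}\,d\varepsilon,\label{eq:Psi}\\
\Lambda_\mu(x)&:=\int_0^\infty
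\Bigl(-\log\int_Te^{-\beta^2r(x\mid y)^2/2}\,\mu(dy)\Bigr)\frac{d\beta}{\beta^2}.\label{eq:Lambda}
\end{align}
Both vanish outside $T_+$.

\begin{theorem}[Pointwise regression envelope]\label{thm:upper}
For every $\mu\in\Delta(T)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\forall x\in T:\qquad
|X_x|\le\mathcal E_\mu(x;\delta):=\Lambda_\mu(x)+(2+z_\delta)\,\sigma(x).
\end{equation}
Moreover, for every $x\in T_+$,
\begin{equation}\label{eq:compare}
\Lambda_\mu(x)\le2\sqrt2\,\Psi_\mu(x)\le2\sqrt2\,\Phi_\mu(x),
\qquad
\Lambda_\mu(x)\le\sigma(x)\sqrt{2\log\frac1{\mu\{x\}}}.
\end{equation}
\end{theorem}

Since $2+z_\delta\le\sqrt{6\log(e/\delta)}$, the theorem contains \eqref{eq:xu} and the Gaussian case of \eqref{eq:hsl}, with the same prior and with $C=2\sqrt2$. The last inequality in \eqref{eq:compare} shows that it also keeps the leading constant of the weighted union bound.

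\subsection{Main converse bounds}

The next theorem is the pointwise form of the second half of the majorizing-measure theorem. It assumes only a one-sided bound with probability $1/2$, and it imposes no structure on that bound.

\begin{theorem}[Pointwise converse]\label{thm:converse}
Let $A:T\to[0,\infty)$ be any median envelope.
\begin{enumerate}
\item \emph{One prior works at every index.} There is $\mu\in\Delta(T)$ such that, for all $x\in T$,
\[
\Lambda_\mu(x)\le4A(x)+2\sigma(x)
\qquad\text{and}\qquad
\Psi_\mu(x)\le2\sqrt2\,A(x)+2\sigma(x).
\]
\item \emph{Every prior works at most indices.} For every $\mu\in\Delta(T)$ and $t\ge0$,
\[
\mu\bigl\{x:\ \Psi_\mu(x)>2\sqrt2\,A(x)+(2+t)\,\sigma(x)\bigr\}\le e^{-t^2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Complete class]\label{cor:complete}
Let $0<\delta\le1/4$. Every $\mathcal E_\mu(\cdot\,;\delta)$ is an envelope at level $\delta$. Conversely, for every finite envelope $A$ at level $\delta$ there is $\mu\in\Delta(T)$ such that
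\[
\forall x\in T:\qquad \mathcal E_\mu(x;\delta)\le11\,A(x).
\]
\end{corollary}

\paragraph{Remark (the exceptional set).}
Part (ii) is an analogue for envelopes of the no-hypercompression inequality for code lengths \citep{barron}. It applies to a prior chosen for any reason, and the competing envelope $A$ may depend on that prior. The exponent $t^2$ is correct to leading order. Indeed, $A=1$ is a median envelope for two independent standard normal variables. If one of them has prior mass $e^{-(t+5)^2}$, then $\Psi_\mu=t+5$ at that index, so the index is exceptional.

\medskip
On infinite index sets we obtain a description of all almost sure growth rates.

\begin{corollary}[Upper functions]\label{cor:infinite}
Let $T$ be a separable metric space, and let $X$ be a centered Gaussian process with continuous paths. Then Theorem~\ref{thm:upper} holds for every Borel prior. For any $A:T\to[0,\infty)$ the following are equivalent.
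\begin{enumerate}
\item Almost surely there is a finite random $C$ with $|X_x|\le CA(x)$ for all $x$.
\item There are a Borel prior $\mu$ and a constant $C$ with $\Psi_\mu(x)+\sigma(x)\le CA(x)$ for all $x$.
\end{enumerate}
\end{corollary}

The corollary covers every countable index set, with the discrete metric. Applied to $X_x-X_y$ on $T\times T$, it describes all almost sure moduli of continuity up to constants.

\paragraph{Relation to earlier lower bounds.}
Averaged lower bounds, for a Gaussian process evaluated at an index with a prescribed law, go back to Fernique's approach; see \citet{bednorz} and \citet{liu}. Our proof of Theorem~\ref{thm:converse} uses the Bayesian argument of \citet{zadik}, with the envelope as a penalty in the decoder. \citet{kc} showed that the largest Gaussian correlation of a prescribed law lies between $1/2$ and $\sqrt2$ times its integrated Bayes risk. The \citet{immse} lowers $\sqrt2$ to $1$ by entropic optimal transport. Inequality \eqref{eq:area} and Lemma~\ref{lem:penalty} below can be deduced from these results, and we do not claim them as new, although we give direct proofs. The convexity step that turns averaged bounds into one measure is classical in the scalar setting; see \citet[Section~3.3]{tal21} and \citet{bdos}. The contributions here are the regression envelope, its two pointwise converses, and the comparison with the canonical metric that follows.

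\subsection{Separation from the canonical metric and sharpness}

Let $K$ be the number of integers $k$ for which some $x\in T$ has $2^{k-1}<\sigma(x)\le2^k$. Call a centered Gaussian process $\{Y_x\}_{x\in T}$ \emph{dominated} if $Y_{x_0}=0$ and $\|Y_x-Y_y\|_{L^2}\le d(x,y)$ for all $x,y$.

\begin{theorem}[The exact loss of the canonical metric]\label{thm:separation}
\leavevmode
\begin{enumerate}
\item \emph{The loss can have order $\sqrt{\log K}$.} For every $K\ge1$ there is a field with $K$ occupied scales and $|T_+|=K$ such that $\Lambda_{\mu_0}=\Psi_{\mu_0}=0$ for some prior $\mu_0$, while
\[
\inf_{\mu\in\Delta(T)}\ \max_{x\in T_+}\frac{\Phi_\mu(x)}{\sigma(x)}\ge\frac12\sqrt{\log K}.
\]
\item \emph{It is never larger.} For every field and every finite median envelope $A$, there is a prior $\mu$ with
\[
\Phi_\mu\le8\sqrt2\,A+\bigl(16+4\sqrt{\log K}\bigr)\sigma\quad\text{on }T.
\]
\item \emph{The functional $\Phi_\mu$ describes what increment bounds imply.} For every prior, $2\sqrt2\,\Phi_\mu+2\sigma$ is a median envelope of every dominated process. Conversely, if a finite function $A$ is a median envelope of every dominated process, then some prior satisfies
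\[
\Phi_\mu\le32A+16\sigma\quad\text{on }T.
\]
\end{enumerate}
\end{theorem}

In the example of part (i), at a fixed level $\delta$, every choice of prior makes \eqref{eq:xu} and \eqref{eq:hsl} exceed $\mathcal E_{\mu_0}$ at some index by a factor of order at least $\sqrt{\log|T|}$. Parts (i) and (iii) together show that Theorem~\ref{thm:upper} does not follow from upper bounds on increments, even with larger constants. This distinguishes envelopes from expected suprema, which are monotone in the canonical metric by the Sudakov--Fernique inequality.

Finally, the leading constant in Theorem~\ref{thm:upper} is optimal even for the larger functional $\Phi_\mu$.

\begin{proposition}[Sharp leading constant]\label{prop:sharp}
Let $0<C<2\sqrt2$, $B\ge0$ and $\delta\in(0,1)$. There are a finite field and a prior for which $C\Phi_\mu+B\sigma$ is not an envelope at level $\delta$. Moreover, the least admissible constant in \eqref{eq:xu}, and in \eqref{eq:hsl} for Gaussian fields, is $2\sqrt2$.
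\end{proposition}

The coefficient $1$ of $z_\delta$ in \eqref{eq:upper} is also optimal, as a single variable shows when $\delta\to0$. We do not claim that the additive constant $2$ or the constants in the converse statements are optimal.

\subsection{Organization}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. Section~\ref{sec:converse} treats Theorem~\ref{thm:converse} and the two corollaries. Section~\ref{sec:separation} contains the proofs of Theorem~\ref{thm:separation} and Proposition~\ref{prop:sharp}, and Section~\ref{sec:conclusion} concludes.

\section{Proof of Pointwise Regression Theorem}\label{sec:upper}

We first compare the two functionals. Next we bound a penalized Gaussian maximum, using a prior on centers that may change with the resolution. We then apply this bound to the normalized field, with centers spread along the lines through the normalized variables. Spreading the centers costs the additive constant $2$.

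Throughout, $Z$ is a standard Gaussian vector in some $\R^N$, with law $\gamma$. We use the following standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item If $F$ is $1$-Lipschitz and $\Pp\{F(Z)\le m\}\ge1/2$, then $\Pp\{F(Z)>m+t\}\le\Pp\{g>t\}$ for $t\ge0$ \citep{borell}. In particular, $\E F(Z)\le m+(2\pi)^{-1/2}$.
\item If $F$ is convex and Lipschitz, then $\Pp\{F(Z)\le\E F(Z)\}\ge1/2$ \citep{kwapien}.
\item A probability measure proportional to $e^{-V}d\gamma$, with $V$ smooth and convex, has covariance matrix at most the identity \citep{bl}.
\item For a probability measure $m$ and a real measurable function $f$ bounded below, the Gibbs variational formula states that
\[
-\log\int e^{-f}dm=\min_\rho\Bigl\{\int f\,d\rho+\KL(\rho\|m)\Bigr\}.
\]
The minimum is attained at $d\rho\propto e^{-f}dm$.
\end{enumerate}

\begin{lemma}[Ball masses and smoothed masses]\label{lem:soft}
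Let $D$ be a random variable with values in $[0,1]$. Put
\[
h(\varepsilon)=-\log\Pp\{D\le\varepsilon\},\qquad
L(s)=-\log\E e^{-s^2D^2/2},
\]
and
\[
\psi=\int_0^1\sqrt{h(\varepsilon)}\,d\varepsilon,\qquad
\lambda=\int_0^\infty L(s)\,\frac{ds}{s^2}.
\]
Then
\[
\lambda\le2\sqrt2\,\psi,\qquad
\psi\le\frac{\lambda}{\sqrt2}+\sqrt{\log2},\qquad
\lambda\le\sqrt{2h(0)}.
\]
\end{lemma}

\begin{proof}
The function $k(\varepsilon)=\sqrt{2h(\varepsilon)}/\varepsilon$ is nonincreasing on $(0,\infty)$ and vanishes for $\varepsilon\ge1$. Let $\varepsilon_s=\inf\{\varepsilon>0:k(\varepsilon)\le s\}\in[0,1]$. By Tonelli's theorem,
\begin{equation}\label{eq:layer}
\int_0^\infty\varepsilon_s^2\,ds
=\int_0^\infty\!\!\int_0^12\varepsilon\,\mathbf 1\{k(\varepsilon)>s\}\,d\varepsilon\,ds
=2\sqrt2\,\psi .
\end{equation}
For $\varepsilon>\varepsilon_s$ we have $L(s)\le h(\varepsilon)+s^2\varepsilon^2/2\le s^2\varepsilon^2$. Hence $L(s)\le s^2\varepsilon_s^2$, and the first inequality follows from \eqref{eq:layer}.

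For $0<\varepsilon<\varepsilon_s$ we have
\[
e^{-L(s)}\le e^{-h(\varepsilon)}+e^{-s^2\varepsilon^2/2}\le2e^{-s^2\varepsilon^2/2}.
\]
Since also $\varepsilon_s\le1$ and $L\ge0$, this gives
\[
\frac{\varepsilon_s^2}{2}\le\frac{L(s)}{s^2}+\min\Bigl\{\frac12,\frac{\log2}{s^2}\Bigr\}.
\]
Now $\int_0^\infty\min\{1/2,b/s^2\}\,ds=\sqrt{2b}$ for $b\ge0$. Integration therefore yields $\sqrt2\,\psi\le\lambda+\sqrt{2\log2}$, which is the second inequality. The third follows from the same integral and the bound $L(s)\le\min\{s^2/2,h(0)\}$.
\end{proof}

\begin{lemma}[Penalized maximum]\label{lem:penalty}
Let $w_1,\dots,w_n\in\R^N$, and let $b_i:(0,\infty)\to[0,\infty)$ be measurable with $\bar b_i:=\int_0^\infty b_i(s)s^{-2}ds<\infty$. Suppose that for each $s>0$ there is a probability measure $m_s$ on $\R^N$ such that
\[
-\log\int e^{-s^2\|w_i-w\|^2/2}\,m_s(dw)\le b_i(s)\qquad(1\le i\le n).
\]
Then $\E\max_i\{\ip Z{w_i}-\bar b_i\}\le0$.
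\end{lemma}

\begin{proof}
Let $J$ be the first maximizing index and $\nu$ its law. We must show that $\E\ip Z{w_J}\le\sum_i\nu_i\bar b_i$. Discard the indices with $\nu_i=0$. Call a measurable map $p$ from $\R^N$ to the probability simplex \emph{admissible} if $\E p_i(Z)=\nu_i$ for all $i$, and put
\[
W(p)=\E\sum_ip_i(Z)\ip Z{w_i},\qquad
I(p)=\E\sum_ip_i(Z)\log\frac{p_i(Z)}{\nu_i}\in[0,\log n].
\]
The map $p_i=\mathbf 1\{J=i\}$ is admissible, so it suffices to bound $\sup_pW(p)$.

\emph{Step 1: the entropic maximizer.} Fix $s>0$. For a vector $\alpha$, let
\[
V_\alpha(z)=\log\sum_i\nu_ie^{s\ip z{w_i}-\alpha_i}.
\]
The smooth function $\alpha\mapsto\E V_\alpha(Z)+\sum_i\nu_i\alpha_i$ is unchanged when a constant is added to all coordinates. On $\{\min_i\alpha_i=0\}$ it is at least $\log\min_i\nu_i+\sum_i\nu_i\alpha_i$. It therefore has a minimizer $\alpha$. Write $V=V_\alpha$, a smooth convex Lipschitz function. The first-order condition says that
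\[
p^s_i(z):=\nu_i\exp\{s\ip z{w_i}-\alpha_i-V(z)\}
\]
is admissible. For every admissible $p$,
\[
\E\,\KL\bigl(p(Z)\|p^s(Z)\bigr)=I(p)-sW(p)+\sum_i\nu_i\alpha_i+\E V(Z).
\]
Thus $p^s$ maximizes $W-I/s$.

\emph{Step 2: its information.} For $w\in\R^N$, define the probability measure
\[
P_w(dz)=\exp\{s\ip zw-V(z)-\kappa(w)\}\,\gamma(dz),
\]
where $\kappa(w)$ is the logarithm of the normalizing constant. By (G3), the Hessian of $\kappa$ is at most $s^2$ times the identity. Hence
\begin{equation}\label{eq:kl}
\KL(P_w\|P_{w'})=\kappa(w')-\kappa(w)-\ip{\nabla\kappa(w)}{w'-w}
\le\frac{s^2}{2}\|w-w'\|^2 .
\end{equation}
Admissibility of $p^s$ gives $dP_{w_i}=(p_i^s/\nu_i)\,d\gamma$. Consequently $\sum_i\nu_iP_{w_i}=\gamma$ and $I(p^s)=\sum_i\nu_i\KL(P_{w_i}\|\gamma)$. With $Q=\int P_w\,m_s(dw)$, it follows that
\[
\sum_i\nu_i\KL(P_{w_i}\|Q)=I(p^s)+\KL(\gamma\|Q)\ge I(p^s).
\]
Let $\rho_i$ be the probability measure proportional to $e^{-s^2\|w_i-w\|^2/2}m_s(dw)$. The measures $P_{w_i}$ and $Q$ are the $z$-marginals of $\rho_i(dw)P_{w_i}(dz)$ and $m_s(dw)P_w(dz)$. Data processing, \eqref{eq:kl} and (G4) give
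\[
\KL(P_{w_i}\|Q)\le\KL(\rho_i\|m_s)+\frac{s^2}2\int\|w_i-w\|^2\rho_i(dw)\le b_i(s).
\]
Therefore $I(p^s)\le\sum_i\nu_ib_i(s)$.

\emph{Step 3: integration.} The function $f(\eta)=\sup_p\{W(p)-\eta I(p)\}$ is convex and Lipschitz on $[0,\infty)$. By Step~1, $-I(p^{1/\eta})$ is a subgradient at each $\eta>0$. Hence, by Step~2,
\[
f(0)=f(\eta)+\int_{1/\eta}^\infty I(p^s)\,\frac{ds}{s^2}\le f(\eta)+\sum_i\nu_i\bar b_i .
\]
By (G4) and Jensen's inequality,
\[
f(\eta)\le\eta\,\E\log\sum_i\nu_ie^{\ip Z{w_i}/\eta}\le\frac{\max_i\|w_i\|^2}{2\eta}.
\]
Letting $\eta\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $X_x=\ip Z{v_x}$. Put $u_x=v_x/\sigma(x)$ for $x\in T_+$, and $u_x=0$ otherwise. For $x\in T_+$ and $y\in T$,
\[
r(x\mid y)=\sigma(x)\varrho(x,y),\qquad
\varrho(x,y):=\sqrt{1-\ip{u_x}{u_y}^2}.
\]
Apply Lemma~\ref{lem:soft} to $D=\varrho(x,y)$ with $y\sim\mu$, and denote its function $L$ by $L_x$. A change of variables shows that $\lambda=\Lambda_\mu(x)/\sigma(x)$ and $\psi=\Psi_\mu(x)/\sigma(x)$. That lemma and \eqref{eq:r} prove \eqref{eq:compare}.

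For $s>0$, let $\xi_s$ be a centered normal variable with variance $\tau_s=(1-s^{-2})_+$. For $|c|\le1$,
\[
-\log\E e^{-s^2(\xi_s-c)^2/2}
=\frac12\log(1+s^2\tau_s)+\frac{s^2c^2}{2(1+s^2\tau_s)}
\le\omega(s):=
\begin{cases}s^2/2,&s\le1,\\ \frac12+\log s,&s>1.\end{cases}
\]
Note that $\int_0^\infty\omega(s)s^{-2}ds=\frac12+\frac12+1=2$. Let $m_s$ be the law of $\xi_su_y$, where $y\sim\mu$ is independent of $\xi_s$. For $x\in T_+$, $y\in T$ and $\xi\in\R$,
\[
\|\pm u_x-\xi u_y\|^2\le\varrho(x,y)^2+\bigl(\xi\mp\ip{u_x}{u_y}\bigr)^2 .
\]
Integrating first over $\xi_s$ and then over $y$ gives, for both signs,
\begin{equation}\label{eq:centers}
-\log\int e^{-s^2\|\pm u_x-w\|^2/2}\,m_s(dw)\le L_x(s)+\omega(s).
\end{equation}

Let $S=\{x\in T_+:\Lambda_\mu(x)<\infty\}$. Outside $S$ the bound \eqref{eq:upper} is trivial, so we may assume $S\ne\emptyset$. Lemma~\ref{lem:penalty}, applied to the vectors $\pm u_x$ with $x\in S$, shows that
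\[
F(z):=\max_{x\in S}\Bigl\{|\ip z{u_x}|-\frac{\Lambda_\mu(x)}{\sigma(x)}\Bigr\}
\]
satisfies $\E F(Z)\le2$. The function $F$ is convex and $1$-Lipschitz. By (G2) and (G1), $\Pp\{F(Z)>2+z_\delta\}\le\delta$. Multiplying by $\sigma(x)$ gives \eqref{eq:upper}.
\end{proof}

\section{Proof of Converse Bounds}\label{sec:converse}

The envelope serves as the penalty of a nearest-neighbor decoder in a Gaussian location experiment. Its average under a prior then bounds the integrated risk of this decoder, and hence the integrated Bayes risk. This gives an averaged inequality for every prior. Convex separation and conditioning turn it into the two parts of Theorem~\ref{thm:converse}.

We state the argument for general vectors, since Section~\ref{sec:separation} uses it twice more. Let $\{w_x\}_{x\in S}$ be a nonempty finite family with $\|w_x\|\le1$. For $\nu\in\Delta(S)$, let $\lambda_\nu(x)$ and $\psi_\nu(x)$ be the quantities of Lemma~\ref{lem:soft} for
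\[
D=\min\{\|w_x-w_y\|,1\},\qquad y\sim\nu .
\]
In particular,
\[
\psi_\nu(x)=\int_0^1\sqrt{\log\frac1{\nu\{y:\|w_x-w_y\|\le\varepsilon\}}}\,d\varepsilon .
\]

\begin{lemma}[From an envelope to a prior]\label{lem:prior}
Let $a:S\to[0,\infty)$ satisfy $\Pp\{\forall x\in S:\ip Z{w_x}\le a(x)\}\ge1/2$. Put $c_0=4/\sqrt{2\pi}<2$.
\begin{enumerate}
\item Every $\nu\in\Delta(S)$ satisfies
\[
\int\lambda_\nu\,d\nu\le4\int a\,d\nu+c_0,\qquad
\int\psi_\nu\,d\nu\le2\sqrt2\int a\,d\nu+2 .
\]
\item Some $\mu\in\Delta(S)$ satisfies $\lambda_\mu\le4a+c_0$ and $\psi_\mu\le2\sqrt2\,a+2$ at every point of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, the bound on $\psi$ follows from the bound on $\lambda$ by Lemma~\ref{lem:soft}, because
\[
\frac{c_0}{\sqrt2}+\sqrt{\log2}=\frac2{\sqrt\pi}+\sqrt{\log2}<2 .
\]

\emph{Step 1: the penalized decoder.} Let $\Theta\sim\nu$ be independent of $Z$. For $s\ge0$ put
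\[
O_s=sw_\Theta+Z,\qquad
\mmse(s)=\E\bigl\|w_\Theta-\E[w_\Theta\mid O_s]\bigr\|^2,
\]
and
\[
R(s)=\max_{y\in S}\Bigl\{\ip Z{w_y}-a(y)-\frac s2\|w_y-w_\Theta\|^2\Bigr\}.
\]
Let $\widehat\Theta_s$ be the first maximizer in a fixed ordering of $S$. It is also the first maximizer of $\ip{O_s}{w_y}-a(y)-s\|w_y\|^2/2$, so it is a function of $O_s$.

The function $R$ is continuous and piecewise affine, with derivative $-\frac12\|w_{\widehat\Theta_s}-w_\Theta\|^2$ outside a finite set. Taking $y=\Theta$ shows that $R(s)\ge\ip Z{w_\Theta}-a(\Theta)$ for all $s$. Therefore
\[
\frac12\int_0^\infty\|w_{\widehat\Theta_s}-w_\Theta\|^2ds\le R(0)-\ip Z{w_\Theta}+a(\Theta).
\]
The variable $R(0)$ is a $1$-Lipschitz function of $Z$, and it is nonpositive with probability at least $1/2$. By (G1), $\E R(0)\le(2\pi)^{-1/2}$. The risk of $w_{\widehat\Theta_s}$ is at least $\mmse(s)$, so taking expectations gives
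\begin{equation}\label{eq:area}
\int_0^\infty\mmse(s)\,ds\le2\int a\,d\nu+\frac{c_0}2 .
\end{equation}

\emph{Step 2: from Bayes risk to prior mass.} The formula of \citet{gsv} states that the mutual information $\mathcal I(s)$ between $\Theta$ and $O_s$ equals $\int_0^st\mmse(t)\,dt$. By Tonelli's theorem,
\begin{equation}\label{eq:immse}
\int_0^\infty\mathcal I(s)\,\frac{ds}{s^2}=\int_0^\infty\mmse(s)\,ds .
\end{equation}
Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $O_s$. Then $\Theta'\sim\nu$ and $\E\|w_\Theta-w_{\Theta'}\|^2=2\mmse(s)$. By data processing, the mutual information between $\Theta$ and $\Theta'$ is at most $\mathcal I(s)$. Use (G4) with $\rho$ equal to the law of $\Theta'$ given $\Theta=x$, and average over $x\sim\nu$. This yields
\[
\int\Bigl(-\log\int e^{-s^2\|w_x-w_y\|^2/2}\,\nu(dy)\Bigr)\nu(dx)
\le\mathcal I(s)+s^2\mmse(s).
\]
Truncating the distance at $1$ can only decrease the left side. Divide by $s^2$, integrate, and apply \eqref{eq:immse} and \eqref{eq:area}. This proves (i).

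\emph{Step 3: one prior for all indices.} The map $\mu\mapsto\lambda_\mu(x)\in[0,\infty]$ is convex, and it is lower semicontinuous by Fatou's lemma. It is finite when $\mu$ has full support, by the last inequality of Lemma~\ref{lem:soft}. Since $\Delta(S)$ is compact, the set
\[
\mathcal C=\{f\in\R^S:\ f\ge\lambda_\mu\text{ for some }\mu\in\Delta(S)\}
\]
is nonempty, closed and convex. It lies in $[0,\infty)^S$ and is stable under adding nonnegative vectors.

Suppose that $b=4a+c_0$ does not belong to $\mathcal C$. A strictly separating linear functional must have nonnegative coefficients. After normalization it is a prior $\nu$ with
\[
\int b\,d\nu<\inf_{f\in\mathcal C}\int f\,d\nu .
\]
Because all $f\in\mathcal C$ are nonnegative, this strict inequality survives when $\nu$ is mixed with a sufficiently small multiple of the uniform prior. We may thus assume that $\nu$ has full support. Then $\lambda_\nu\in\mathcal C$, which contradicts (i). Hence $b\in\mathcal C$, and (ii) follows.
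\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Apply Lemma~\ref{lem:prior} with $S=T_+$, $w_x=u_x$ and $a=A/\sigma$. Since $1-c^2\le2(1-c)$ for all real $c$, we have $\varrho(x,y)\le\min\{\|u_x-u_y\|,1\}$ for $x,y\in T_+$. Hence every $\nu\in\Delta(T_+)$ satisfies
\begin{equation}\label{eq:chord}
\Lambda_\nu\le\sigma\lambda_\nu,\qquad\Psi_\nu\le\sigma\psi_\nu\qquad\text{on }T_+ .
\end{equation}
Part (i) follows from Lemma~\ref{lem:prior}(ii), since both functionals vanish outside $T_+$.

For part (ii), let $H\subseteq T_+$ be the set in the statement, and suppose that $p=\mu(H)>0$. Let $\nu=\mu(\cdot\mid H)$. Since $\mu\ge p\nu$, definition \eqref{eq:Psi} and \eqref{eq:chord} give
\[
\frac{\Psi_\mu(x)}{\sigma(x)}\le\psi_\nu(x)+\sqrt{\log(1/p)}\qquad(x\in T_+).
\]
Integrate with respect to $\nu$. The definition of $H$ and Lemma~\ref{lem:prior}(i) yield
\[
2\sqrt2\int a\,d\nu+2+t
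<\int\frac{\Psi_\mu}{\sigma}\,d\nu
\le2\sqrt2\int a\,d\nu+2+\sqrt{\log(1/p)} .
\]
Thus $p<e^{-t^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The first assertion is contained in Theorem~\ref{thm:upper}. For the second, the marginal bound $\Pp\{X_x>A(x)\}\le\delta$ gives $A\ge z_\delta\sigma$, and $z_\delta\ge z_{1/4}>2/3$. The prior of Theorem~\ref{thm:converse}(i) therefore satisfies
\[
\mathcal E_\mu(\cdot\,;\delta)\le4A+4\sigma+z_\delta\sigma\le4A+6A+A=11A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Almost sure convergence of jointly Gaussian variables implies convergence in $L^2$. Hence $x\mapsto X_x$ is a continuous map into a separable Hilbert space, and $y\mapsto u_y$ is Borel. Fix a finite set $S\subseteq T_+$ on which $\Lambda_\mu$ is finite. Projecting the centers $\xi_su_y$ onto the span of $\{u_x:x\in S\}$ preserves \eqref{eq:centers} for $x\in S$. The proof of Theorem~\ref{thm:upper} thus gives \eqref{eq:upper} on every finite subset of $T$, and hence on every countable subset. The proof of \eqref{eq:compare} is unchanged.

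The graph of any real function $f$ on a subset of $T$ has a countable dense subset. By continuity of the paths, the inequality $|X|\le f$ holds on the whole domain of $f$ as soon as it holds at the corresponding countably many indices. Taking $f=\mathcal E_\mu(\cdot\,;\delta)$ on the set where it is finite proves \eqref{eq:upper} on $T$. The same observation shows that all the events considered here are measurable. Letting $\delta\to0$ shows that (ii) implies (i).

Assume (i). After multiplying $A$ by a constant, we have $\Pp\{\forall x:|X_x|\le A(x)\}\ge1/2$. In particular $A\ge z_{1/4}\sigma\ge\sigma/2$. For $k\ge0$ let
\[
H_k=\{x\in T_+:A(x)\le2^k\sigma(x)\}.
\]
By (G1), the expected maximum of $X_x/\sigma(x)$ over any finite subset of $H_k$ is at most $2^k+1$. If $H_k\ne\emptyset$, the majorizing-measure theorem \citep{tal87,tal21} gives a countably supported prior $\mu_k$ on $H_k$ with
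\[
\int_0^\infty\sqrt{\log\frac1{\mu_k\{y:\|u_x-u_y\|\le\varepsilon\}}}\,d\varepsilon\le C2^k
\qquad(x\in H_k),
\]
where $C$ is universal. If $H_k$ is empty, choose $\mu_k$ arbitrarily. Put $\mu=\sum_{k\ge0}2^{-k-1}\mu_k$. Given $x\in T_+$, let $k$ be the least index with $x\in H_k$. Then $2^k\sigma(x)\le2A(x)$, and
\[
\Psi_\mu(x)\le\sigma(x)\bigl(C2^k+\sqrt{(k+1)\log2}\bigr)\le2(C+1)A(x).
\]
Together with $\sigma\le2A$, this proves (ii).
\end{proof}

\section{Proof of Separation and Sharpness}\label{sec:separation}

The integrand of $\Phi_\mu$ is nonincreasing, so
\begin{equation}\label{eq:four}
\Phi_\mu(x)\le4\int_0^{\sigma(x)}\sqrt{\log\frac1{\mu(B_d(x,\varepsilon))}}\,d\varepsilon .
\end{equation}
We use this for parts (ii) and (iii) of Theorem~\ref{thm:separation}. For part (iii) we also construct a dominated process in which indices of very different variance are almost uncorrelated.

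\begin{proof}[Proof of Theorem~\ref{thm:separation}]
\emph{Part (i): multiples of one variable.} Let $T=\{0,1,\dots,K\}$, with $X_0=0$ and $X_k=2^kg$ for $k\ge1$. If $\mu_0$ is the point mass at $1$, then $\Lambda_{\mu_0}=\Psi_{\mu_0}=0$, because $r(k\mid1)=0$ for all $k$. On the other hand, any prior $\mu$ gives mass at most $1/K$ to some $k\ge1$. For $\varepsilon<\sigma(k)/2$ the ball $B_d(k,\varepsilon)$ is $\{k\}$. Hence $\Phi_\mu(k)\ge\frac12\sigma(k)\sqrt{\log K}$.

\emph{Part (ii): one prior for each scale.} For each nonempty set $S_k=\{x:2^{k-1}<\sigma(x)\le2^k\}$, apply Lemma~\ref{lem:prior}(ii) with $w_x=2^{-k}v_x$ and $a=2^{-k}A$. We obtain $\mu_k\in\Delta(S_k)$ such that, for $x\in S_k$,
\[
\int_0^{2^k}\sqrt{\log\frac1{\mu_k(B_d(x,\varepsilon))}}\,d\varepsilon
\le2\sqrt2\,A(x)+2^{k+1}\le2\sqrt2\,A(x)+4\sigma(x).
\]
Let $\mu$ be the average of these $K$ priors. Since $\mu\ge\mu_k/K$, inequality \eqref{eq:four} gives
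\[
\Phi_\mu\le4\bigl(2\sqrt2\,A+4\sigma+\sigma\sqrt{\log K}\bigr).
\]

\emph{Part (iii): decorrelating the scales.} For a dominated process the standard deviations are no larger, and the canonical balls are no smaller, than those of $X$. The first assertion therefore follows from Theorem~\ref{thm:upper} applied to that process.

For the converse, let $x,y\in T_+$ and put
\[
c=c(x,y)=\ip{u_x}{u_y},\qquad
\theta=\theta(x,y)=\frac{2\sigma(x)\sigma(y)}{\sigma(x)^2+\sigma(y)^2}\in(0,1].
\]
Then $d(x,y)^2=(\sigma(x)^2+\sigma(y)^2)(1-c\theta)$. The representation
\[
\theta(x,y)=2\int_0^\infty\sigma(x)e^{-t\sigma(x)^2}\,\sigma(y)e^{-t\sigma(y)^2}\,dt
\]
shows that the kernel $\theta$ is positive semidefinite. By the Schur product theorem there are unit vectors $w_x$, $x\in T_+$, with $\ip{w_x}{w_y}=c\theta$. They satisfy
\begin{equation}\label{eq:relative}
\|w_x-w_y\|^2=\frac{2d(x,y)^2}{\sigma(x)^2+\sigma(y)^2}.
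\end{equation}
Define $Y_x=\sigma(x)\ip Z{w_x}/\sqrt2$ on $T_+$, and $Y_x=0$ elsewhere. Since $c\theta(2-\theta)\le1$, we have $1-c\theta^2\le2(1-c\theta)$. Hence, for $x,y\in T_+$,
\[
\E(Y_x-Y_y)^2=\frac{\sigma(x)^2+\sigma(y)^2}{2}\,(1-c\theta^2)\le d(x,y)^2 .
\]
If $\sigma(y)=0$, the left side is $\sigma(x)^2/2\le d(x,y)^2$. Thus $Y$ is dominated, and $A$ is a median envelope of $Y$.

Lemma~\ref{lem:prior}(ii), applied to these vectors with $a=\sqrt2\,A/\sigma$, gives $\mu\in\Delta(T_+)$ with $\psi_\mu\le4A/\sigma+2$. Suppose that $\|w_x-w_y\|\le\varepsilon\le1/2$. By \eqref{eq:relative},
\[
d(x,y)\le\varepsilon\max\{\sigma(x),\sigma(y)\}\le\varepsilon\bigl(\sigma(x)+d(x,y)\bigr),
\]
so $d(x,y)\le2\varepsilon\sigma(x)$. Using \eqref{eq:four}, we conclude that for $x\in T_+$,
\[
\Phi_\mu(x)
\le8\sigma(x)\int_0^{1/2}\sqrt{\log\frac1{\mu(B_d(x,2\varepsilon\sigma(x)))}}\,d\varepsilon
\le8\sigma(x)\psi_\mu(x)
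\le32A(x)+16\sigma(x).
\]
Outside $T_+$ we have $\Phi_\mu=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use a generalized random energy model \citep{derrida}. Fix $q\in(0,1)$ and an integer $m\ge1$. We will let $L\to\infty$, and implied constants may depend on $q$ and $m$.

Let $T$ be the vertex set of a rooted tree of depth $m$ in which each vertex at depth $k-1$ has $N_k=\lceil\exp(Lq^{-2k})\rceil$ children. Attach independent standard normal variables $g_v$ to the vertices. For a vertex $x$ at depth $k$, set
\[
X_x=\sum_{j=1}^kq^jg_{x_j},
\]
where $x_j$ is the ancestor of $x$ at depth $j$ and $x_k=x$. The root is the anchor, and $\sigma=O(1)$. Let $\mu$ give mass $1/(m+1)$ to each depth, spread uniformly over its vertices.

Starting at the root, move repeatedly to the child with the largest $g_v$, and let $\widehat x$ be the leaf reached. The variable chosen at step $k$ is distributed as the maximum of $N_k$ independent standard normal variables. Its ratio to $\sqrt{2\log N_k}$ tends to $1$ in probability. Therefore
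\begin{equation}\label{eq:greedy}
X_{\widehat x}/\sqrt L\longrightarrow m\sqrt2\qquad\text{in probability}.
\end{equation}

Put $\varepsilon_k=q^{k+1}/\sqrt{1-q^2}$ for $0\le k<m$, and $\varepsilon_m=0$. Every leaf $x$ satisfies $d(x,x_k)\le\varepsilon_k$. The root has mass $1/(m+1)$, and for $k\ge1$,
\[
\sqrt{\log\frac1{\mu\{x_k\}}}\le\frac{q^{-k}\sqrt L}{\sqrt{1-q^2}}+O(1).
\]
Splitting the integral at the radii $\varepsilon_k$ gives, for every leaf,
\begin{equation}\label{eq:tree}
\Phi_\mu(x)\le\sum_{k=1}^m(\varepsilon_{k-1}-\varepsilon_k)\frac{q^{-k}\sqrt L}{\sqrt{1-q^2}}+O(1)
=\Bigl(\frac{m-1}{1+q}+\frac1{1-q^2}\Bigr)\sqrt L+O(1).
\end{equation}
Given $C<2\sqrt2$, choose $q$ with $C<\sqrt2(1+q)$. Then choose $m$ so large that
\[
C\Bigl(\frac{m-1}{1+q}+\frac1{1-q^2}\Bigr)<m\sqrt2 .
\]
By \eqref{eq:greedy} and \eqref{eq:tree}, any deterministic bound of the form $C\Phi_\mu+o(\sqrt L)$ fails at $\widehat x$ with probability tending to one.

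This applies to $C\Phi_\mu+B\sigma$ and to \eqref{eq:hsl}. It also applies to \eqref{eq:xu} with $r_0=1$ and $s_0=\max\sigma$. Indeed, every vertex has mass at least $e^{-O(L)}$, so $\max\Phi_\mu=O(\sqrt L)$ and $M=O(\log L)$. The value $C=2\sqrt2$ is admissible by Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both halves of the majorizing-measure theorem hold index by index when prior mass is measured by the regression distance. Every prior gives an envelope, and at any level $\delta\le1/4$ every envelope is matched by one of these within a factor $11$. In addition, an envelope obtained from a prior can be substantially improved only on a set to which that prior gives little mass.

The canonical-metric functional is complete for a different problem, in which only upper bounds on the increments are known. The worst-case gap between the two problems has order $\sqrt{\log K}$. We have not determined the best constants in the converse bounds.

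\begin{thebibliography}{99}

\bibitem[Audibert and Bousquet(2007)]{ab}
J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.} 8:863--889, 2007.

\bibitem[Barron(1985)]{barron}
A. R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.

\bibitem[Bednorz(2012)]{bednorz}
W. Bednorz. The majorizing measure approach to the sample boundedness. arXiv:1211.3898, 2012.

\bibitem[Borell(1975)]{borell}
C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30:207--216, 1975.

\bibitem[Borst et~al.(2021)]{bdos}
S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. In \emph{Innovations in Theoretical Computer Science}, 2021.

\bibitem[Brascamp and Lieb(1976)]{bl}
H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366--389, 1976.

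\bibitem[Chu and Raginsky(2023)]{cr}
Y. Chu and M. Raginsky. Majorizing measures, codes, and information. arXiv:2305.02960, 2023.

\bibitem[Derrida(1985)]{derrida}
B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46:401--407, 1985.

\bibitem[Fernique(1975)]{fernique}
X. Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. In \emph{Lecture Notes in Math.} 480, pages 1--96. Springer, 1975.

\bibitem[Garsia et~al.(1970)]{grr}
A. M. Garsia, E. Rodemich, and H. Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.} 20:565--578, 1970.

\bibitem[Guo et~al.(2005)]{gsv}
D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51:1261--1282, 2005.

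\bibitem[Hu and Simchi-Levi(2026)]{hsl}
H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.

\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{kc}
E. M. Khribch and B.-E. Ch\'erief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

\bibitem[Kwapie\'n(1994)]{kwapien}
S. Kwapie\'n. A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces, 9}, pages 271--272. Birkh\"auser, 1994.

\bibitem[Kwapie\'n and Rosi\'nski(2004)]{kr}
S. Kwapie\'n and J. Rosi\'nski. Sample H\"older continuity of stochastic processes and majorizing measures. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications IV}. Birkh\"auser, 2004.

\bibitem[Liu(2025)]{liu}
J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

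\bibitem[preprint arXiv:2612.49174(2027)]{immse}
\emph{Integrated minimum mean-square error and entropic optimal transport}. Preprint, arXiv:2612.49174, January 2027.

\bibitem[Talagrand(1987)]{tal87}
M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159:99--149, 1987.

\bibitem[Talagrand(2021)]{tal21}
M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}. Second edition, Springer, 2021.

\bibitem[Xu(2026)]{xu}
Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.

\bibitem[Zadik(2026)]{zadik}
I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\end{document}
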